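# Polynomial and Periodic Bid Prices in Revenue Management

Claude

*Autonomous unpublished manuscript*

We ask which basis functions, and how many, the approximate linear program of Adelman (2007) needs in order to close the gap between the deterministic linear program (LP) and the optimal revenue. We fix any network with independent, possibly nonstationary demand and scale its capacity and horizon by $\theta$, so that the gap can be of order $\sqrt\theta$. We show that polynomials of degree $d$ lower the LP bound by only $O(d^2)$, uniformly in $\theta$, and that the exponent 2 is sharp. In contrast, for every $\epsilon>0$, adding to the affine basis a number of sinusoids independent of $\theta$ brings the bound within $\epsilon\sqrt\theta$ of the optimal revenue for all large $\theta$. The constants depend on the instance, and the number of sinusoids is exponential in the number of resources. On a single-leg instance, we prove that no choice of $N\le\theta^{1/6}$ basis functions improves on the sinusoidal basis of that size by more than a factor $O(\log N)$.

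*Subject classifications:* revenue management: network, bid prices; dynamic programming: approximate.

## 1. Introduction

Adelman (2007) obtained dynamic bid prices by substituting the approximation

$$v_t(r)\approx\sum_k V_{t,k}\phi_k(r)$$

into the linear programming form of the optimality equations. The weights $V_{t,k}$ change with time, while the basis functions $\phi_k$ of the remaining capacity $r$ do not. The resulting program bounds the optimal revenue from above. He showed that the affine basis already tightens the standard deterministic LP, and he proposed the study of stronger functional forms.

In his experiments, the relative advantage of the affine bound fades as capacity and demand grow. If both are scaled by $\theta$, the standard LP can exceed the optimal revenue by order $\sqrt\theta$, and the affine basis removes only a bounded amount of this excess. Must the basis grow with $\theta$ if the approximate program is to keep its advantage? The purpose of this paper is to answer this question. Throughout, the network, fares, and demand profile are arbitrary but fixed, and constants may depend on them.

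For polynomials, the natural successors of the affine basis, the answer is yes. All polynomials of degree $d$ together, including cross terms between resources, lower the standard bound by $O(d^2)$ (Theorem 1). Removing a fixed fraction of a gap of order $\sqrt\theta$ therefore requires a degree of order at least $\theta^{1/4}$. An example shows that both exponents are sharp.

For sinusoids the answer is no. In the scaled version of Adelman's Example 1, adding one sine and one cosine to the affine basis removes more than 56% of the gap for every $\theta$. On a network with $m$ resources, an explicit basis of at most $m+(2K+1)^m$ functions leaves a gap of $O(\sqrt\theta\,\ln K/K+\theta^{1/3})$ (Theorem 2). This basis does not depend on fares or arrival probabilities, and no nondegeneracy assumption is needed. The rate is nearly the best possible for one resource: on a two-fare instance with $\theta$ large, any $N\le\theta^{1/5}$ basis functions leave a gap of order at least $\sqrt\theta/N$ (Theorem 3).

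The intuition is as follows. What the standard LP misses is the curvature of the value function in a band of width about $\sqrt\theta$ around the planned inventory path. Over the horizon this band travels a distance of order $\theta$, and the weights must make the approximation follow it. A polynomial can be translated by changing its weights, but it cannot bend sharply while keeping its slope in a sensible range. A sinusoid can do both. Its bid prices are periodic in the remaining capacity, and so are wrong far from the band. We show that these errors can be arranged to cost almost nothing.

The closest previous result is due to Kunnumkal and Talluri (2016a). In a choice model, they prove that the deterministic bound is at most $1+1/\min_i c_i$ times the affine bound, where $c_i$ are the capacities. This gives the case $d=1$ of Theorem 1 for 0–1 consumption. The separable piecewise-linear bound, which equals the Lagrangian bound of Topaloglu (2009) by Kunnumkal and Talluri (2016b), uses order $\theta$ basis functions. We show that it can nevertheless remove a vanishing fraction of the gap. Laumer and Barz (2023) and Adelman et al. (2025) develop nonseparable approximations, the latter by generating exponential ridge functions. To our knowledge, no basis of size independent of $\theta$ was known to reduce the order-$\sqrt\theta$ gap, and no limit was known for polynomials of higher degree. Under stationary demand the perfect-hindsight bound is within a constant of optimal (Bumpensanti and Wang 2020), but it does not come from a basis function approximation.

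Polynomial bases go back at least to Schweitzer and Seidmann (1985). Fourier bases are used by Konidaris et al. (2011) and, in approximate linear programs, by Pakiman et al. (2020). The usual guarantees, such as those of de Farias and Van Roy (2003), rest on approximating the value function in a weighted maximum norm, whereas we construct feasible solutions directly. We borrow three ideas from other fields. The proof of Theorem 1 combines symmetrization with Markov's inequality, as in Nisan and Szegedy (1994). The costless displacements in §4.2 follow Harrison and Van Mieghem (1997). The rank argument in §5 is related to the rigidity of triangular matrices (Pudlák and Vavřín 1991).

Section 2 gives the model. Sections 3 and 4 treat polynomial and periodic approximations, and §5 treats arbitrary bases. All results concern the strength of the bound. We make no claim about solution times or about the revenue of the induced policies.

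## 2. Preliminaries

In this section, we state the approximate linear program and the scaling, and introduce a running example.

### 2.1. The Approximate Linear Program

There are $m$ resources with integer capacities $c$, and $n$ classes. Class $j$ pays $f_j>0$ and consumes the column $A^j$ of a nonnegative integer matrix $A$. In each period $t=1,\dots,\tau$, independently of other periods, at most one request arrives, and it is of class $j$ with probability $p_{t,j}$.

The states are $\mathcal R=\{r\in\mathbb Z^m:0\le r\le c\}$, with $\mathcal R_1=\{c\}$ and $\mathcal R_t=\mathcal R$ for $t>1$. The actions in state $r$ are $\mathcal U_r=\{u\in\{0,1\}^n:A^ju_j\le r\ \forall j\}$. Let $v_t(r)$ be the optimal expected revenue from period $t$ onward.

Given functions $\hat v_1,\dots,\hat v_\tau$ and $\hat v_{\tau+1}=0$, define the slack

$$S_t(r,u)=\hat v_t(r)-\hat v_{t+1}(r)-\sum_jp_{t,j}u_j\big[f_j-\hat v_{t+1}(r)+\hat v_{t+1}(r-A^j)\big].$$

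It is affine in $u$. We call $\hat v$ *feasible* if

$$S_t(r,u)\ge0\qquad\forall\,t,\ r\in\mathcal R_t,\ u\in\mathcal U_r.\tag{1}$$

If $\mathcal F$ is the span of the basis functions, the value of the approximate linear program is

$$Z(\mathcal F)=\min\{\hat v_1(c):\hat v\text{ feasible},\ \hat v_t\in\mathcal F\ \forall t\le\tau\}.$$

If (1) holds with a terminal function $\hat v_{\tau+1}$ that is nonnegative on $\mathcal R$, then it also holds with $\hat v_{\tau+1}=0$.

For any policy, with states $R_t$ and actions $U_t$, telescoping gives

$$\hat v_1(c)-\mathsf E[\text{revenue}]=\mathsf E\sum_tS_t(R_t,U_t).\tag{2}$$

Hence $Z(\mathcal F)\ge v_1(c)$. When the $\hat v_t$ are defined on all of $\mathbb Z^m$, identity (2) also holds for rules that ignore capacity.

**Lemma 1.** *Suppose that a nonanticipating, possibly randomized rule ignores capacity and sells $Y_j$ units of class $j$. Then*

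$$v_1(c)\ge\mathsf E\Big[f\cdot Y-\max_jf_j\sum_i\big((AY)_i-c_i\big)^+\Big].$$

PROOF. Simulate the rule, and make each of its sales when capacity permits. Suppose that a sale is blocked by resource $i$. Then the rule's cumulative consumption of $i$, including this sale, is an integer in $(c_i,(AY)_i]$. Different sales blocked by $i$ give different integers. □

### 2.2. Scaling and the Standard LP

We use the scaling of Talluri and van Ryzin (1998). A *base instance* consists of $A$, $f$, positive integer capacities $b$, and arrival probabilities $\bar p_{h,j}$ for $h=1,\dots,H$. For an integer $\theta\ge1$, let $c=\theta b$ and $\tau=\theta H$. The horizon consists of $H$ *phases* of $\theta$ periods, and $p_{t,j}=\bar p_{h,j}$ in phase $h$. We discard classes without demand, so that $D_j=\sum_h\bar p_{h,j}>0$. The standard LP has value

$$z_{\rm LP}=\theta\max\{f\cdot y:Ay\le b,\ 0\le y\le D\}.$$

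The symbol $C$ denotes a positive constant that depends only on the base instance and may change from line to line.

Let $y$ be optimal, and apply Lemma 1 to the rule that accepts class $j$ with probability $y_j/D_j$. Its consumption of each resource has mean at most the capacity and variance at most $C\theta$. Together with Theorem 1 of Adelman (2007), which states that the affine bound is at most $z_{\rm LP}$, this gives the familiar estimates

$$z_{\rm LP}-C\sqrt\theta\le v_1(c)\le Z(\mathcal F)\le z_{\rm LP}\tag{3}$$

whenever $\mathcal F$ contains the affine functions.

**Example 1.** Take one resource and one class, with $b=f=A=1$, $H=2$, and arrival probability $1/2$. For $\theta=1$ this is Adelman's Example 1. Let $B_l$ denote a binomial variable with parameters $l$ and $1/2$, and put $W=\theta-B_{2\theta}$. Then $z_{\rm LP}=\theta$ and

$$z_{\rm LP}-v_1(c)=\mathsf EW^+=\frac\theta2\binom{2\theta}{\theta}4^{-\theta}\le\frac{\sqrt\theta}{2\sqrt\pi},\tag{4}$$

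with asymptotic equality.

**Proposition 1.** *In Example 1, let $\mathcal F$ be a translation-invariant space of smooth functions on $\mathbb R$ that contains the constants. If $F\in\mathcal F$ satisfies $F'\le1$ on $\mathbb R$ and $F\ge0$ on $[0,\theta]$, then $z_{\rm LP}-Z(\mathcal F)\ge-\mathsf EF(W)$.*

PROOF. Put $\hat v_t(r)=l/2+\mathsf EF(r-B_l)$, where $l=\tau+1-t$. The terminal function is $F$. We have $S_t(r,1)=0$ and $S_t(r,0)=\frac12[1-\hat v_{t+1}(r)+\hat v_{t+1}(r-1)]\ge0$. Finally, $\hat v_1(c)=\theta+\mathsf EF(W)$. □

## 3. Polynomial Functional Approximation

Let $\mathcal P_d$ be the space of polynomials in $r$ of total degree at most $d$. In this section, we bound the improvement that $\mathcal P_d$ can give and then show that the bound is attained.

### 3.1. Relationship with the Standard LP

We need a weighted form of Markov's inequality. Write $|s|=\sum_{a=1}^\nu|s_a|$ for $s\in\mathbb R^\nu$, and put $\ell(s)=(d+1)^{-2}+|s|$. With the convention $s_0=1$, define

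$$\|Q\|_a=\max_{s\in[0,1]^\nu}\frac{s_a|Q(s)|}{\ell(s)},\qquad a=0,1,\dots,\nu.$$

**Lemma 2.** *If $Q$ is a polynomial of degree at most $d$, then $\|\partial_{a'}Q\|_a\le98(d+1)^2\|Q\|_a$ for all $a\ge0$ and $a'\ge1$.*

The proof is in the appendix.

**Theorem 1.** *For every base instance there is a constant $C$ such that, for all $d\ge1$ and $\theta\ge1$,*

$$0\le z_{\rm LP}-Z(\mathcal P_d)\le C\min\{d^2,\sqrt\theta\}.$$

PROOF. By (3), we may assume that $d^4\le\epsilon_0\theta$, where $\epsilon_0>0$ is a sufficiently small constant depending on the base instance. In particular, $\theta$ is large and $d\le\theta$. The constants below do not depend on $\epsilon_0$.

Let $y$ solve the base LP. Call $a=(h,j)$ a *cell* if $\bar p_{h,j}y_j>0$, and number the cells $1,\dots,\nu$. For such a cell, put $f_a=f_j$, $A^a=A^j$, and

$$\mu_a=\lfloor\theta\bar p_{h,j}y_j/D_j\rfloor-1.$$

Then $\mu_a\ge\theta/C$, $\sum_a(\mu_a+1)A^a\le c$, and $\sum_af_a\mu_a\ge z_{\rm LP}-C$.

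Let $\hat v$ be feasible with $\hat v_t\in\mathcal P_d$, and put $g=\sum_af_a\mu_a-\hat v_1(c)$. It suffices to show that $g\le Cd^2$, so assume $g\ge0$.

*Step 1. Symmetrization.* For $s\in[0,1]^\nu$, put $\sigma=s/(2\nu)$. Consider the rule that ignores capacity, accepts each request of cell $a=(h,j)$ independently with probability $(1-\sigma_a)\mu_a/(\theta\bar p_{h,j})$, and rejects all other requests. Its total sales $X_a$ in cell $a$ are binomial with $\theta$ trials and mean $(1-\sigma_a)\mu_a$.

Let $u_t^0$ be the vector of acceptance probabilities in period $t$ when $s=0$. Let $u_t^a$ be the same vector with cell $a$ closed, so that $u_t^a=u_t^0$ outside the phase of $a$. The rule with parameter $s$ uses $(1-|\sigma|)u_t^0+\sum_{a\ge1}\sigma_au_t^a$. Define

$$P_a(k)=\mathsf E\Big[\sum_tS_t(R_t,u_t^a)\,\Big|\,X=k\Big],\qquad a=0,\dots,\nu.$$

Given $X=k$, the sales in each phase are arranged uniformly at random. Hence $P_a$ does not depend on $s$.

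Moreover, $P_a$ is given by a polynomial of degree at most $d$. To see this, let $X'$ count the sales in the first $l$ periods of a phase, and let $(x)_i$ denote the falling factorial. For a multi-index $\alpha$ on the cells of that phase, with $|\alpha|\le d$,

$$\mathsf E\Big[\prod_{a'}(X'_{a'})_{\alpha_{a'}}\,\Big|\,X=k\Big]=\frac{(l)_{|\alpha|}}{(\theta)_{|\alpha|}}\prod_{a'}(k_{a'})_{\alpha_{a'}}.$$

The claim follows because $S_t(\cdot,u)$ has degree at most $d$, and $R_t$ is affine in $X'$ and the totals of completed phases.

If $k$ is integer and $0\le k\le\mu$, then on the event $X=k$ we have $R_t\ge\sum_aA^a$ for every $t$. Each $u_t^a$ is then a convex combination of feasible actions, and (1) gives

$$P_a(k)\ge0\qquad\text{for integer }k\text{ with }0\le k\le\mu.\tag{5}$$

Let $Q_a(s)$ be $P_a(k)$ after the substitution $k_{a'}=\mu_{a'}(1-s_{a'}/(2\nu))$. The point $X$ corresponds to $s+\xi$, where $\xi_a=-2\nu(X_a-\mathsf EX_a)/\mu_a$. Identity (2) becomes

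$$(1-|\sigma|)\,\mathsf EQ_0(s+\xi)+\sum_{a\ge1}\sigma_a\,\mathsf EQ_a(s+\xi)=-g+\sum_{a\ge1}f_a\mu_a\sigma_a.\tag{6}$$

*Step 2. Removing the noise.* Put $\mathcal N=\max_a\|Q_a\|_a$ and $\lambda=98(d+1)^2$. We may assume that $\lambda\le\sqrt\theta$. Expand $Q_a$ in its finite Taylor series about $s$. The linear terms have mean zero, so repeated use of Lemma 2 gives

$$s_a\big|\mathsf EQ_a(s+\xi)-Q_a(s)\big|\le\mathcal N\ell(s)\,\mathsf E\big[e^{\lambda|\xi|}-1-\lambda|\xi|\big]\le\mathcal N\ell(s)\,\frac{\lambda^2}\theta\,\mathsf Ee^{\sqrt\theta|\xi|}.$$

The last expectation is at most $C$, by the inequalities of Hoeffding and Hölder. Thus, with $\epsilon=Cd^4/\theta$,

$$s_a\big|\mathsf EQ_a(s+\xi)-Q_a(s)\big|\le\epsilon\,\mathcal N\ell(s).\tag{7}$$

Now replace $X$ by an unbiased random rounding of $\mathsf EX$ to adjacent integers. The corresponding $\xi$ has mean zero and $|\xi|\le C/\theta$, so (7) holds for it as well. The rounded point lies in the box in (5). Therefore

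$$s_aQ_a(s)\ge-\epsilon\,\mathcal N\ell(s)\qquad\forall\,a\ge0,\ s\in[0,1]^\nu.\tag{8}$$

*Step 3. Bounding $\mathcal N$.* The right-hand side of (6) is at most $C\theta|s|$. By (7),

$$(1-|\sigma|)Q_0(s)+\frac1{2\nu}\sum_{a\ge1}s_aQ_a(s)\le C(\theta+\epsilon\mathcal N)\ell(s).$$

Here $1-|\sigma|\ge1/2$, and (8) bounds every term from below. Hence $s_a|Q_a(s)|\le C(\theta+\epsilon\mathcal N)\ell(s)$ for each $a$, which means that $\mathcal N\le C\theta+C\epsilon\mathcal N$. For small $\epsilon_0$ we conclude that $\mathcal N\le C\theta$.

Finally, take $s=0$ in (6)–(8) to obtain

$$g=-\mathsf EQ_0(\xi)\le2\epsilon\,\mathcal N(d+1)^{-2}\le Cd^2.\qquad\square$$

### 3.2. Tightness

**Proposition 2.** *In Example 1, if $d\ge5$ and $\theta\ge512$, then $z_{\rm LP}-Z(\mathcal P_d)\ge\min\{d^2,\sqrt\theta\}/300$.*

PROOF. Let $k=\min\{\lfloor(d-1)/2\rfloor,\lfloor(\theta/32)^{1/4}\rfloor\}$. Then $k\ge2$ and $k^2\ge\min\{d^2,\sqrt\theta\}/15$. Let $T_k$ be the Chebyshev polynomial, and put

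$$\phi=\frac{3\pi}{4k},\qquad G(x)=T_k(\cos\phi-x/\theta)^2,\qquad F(x)=x-\int_0^xG.$$

We have $G\ge0$ on $\mathbb R$ and $G\le1$ on $[0,\theta]$, and $F$ has degree $2k+1\le d$. Thus Proposition 1 applies.

From $T_k^2=(1+T_{2k})/2$ and Markov's inequality,

$$G'(0)=\frac k{\theta\sin\phi}\ge\frac{4k^2}{3\pi\theta},\qquad|G^{(i)}(0)|\le\frac12\Big(\frac{4k^2}\theta\Big)^i\quad(i\ge1).$$

The variable $W$ is a sum of $2\theta$ independent fair signs of size $1/2$. Its odd moments vanish, $\mathsf EW^2=\theta/2$, and comparison with normal moments gives $\mathsf EW^{2l}/(2l)!\le(\theta/4)^l/l!$. Because $4k^4/\theta\le1/8$,

$$-\mathsf EF(W)=\sum_{l\ge1}G^{(2l-1)}(0)\frac{\mathsf EW^{2l}}{(2l)!}\ge\frac{k^2}{3\pi}-\frac{k^2}2\sum_{l\ge2}\frac{(4k^4/\theta)^{l-1}}{l!}\ge\frac{k^2}{20}.\qquad\square$$

## 4. Periodic Functional Approximation

In this section, we add sinusoids to the affine basis. We state the result, compare the optimal revenue with an auxiliary control problem, and then make the value function of that problem periodic. Lastly, we compare with separable approximations.

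### 4.1. Formulation

We begin with a single frequency.

**Proposition 3.** *In Example 1, let $\mathcal F$ be spanned by $1$, $r$, $\cos\omega r$, and $\sin\omega r$, where $\omega=\sqrt{5/\theta}$. Then, for every $\theta\ge1$,*

$$z_{\rm LP}-Z(\mathcal F)\ge0.56\,\big(z_{\rm LP}-v_1(c)\big).$$

PROOF. Take $F(x)=x/2-(1-\cos\omega x)/(2\omega)$ in Proposition 1. It satisfies $F(0)=0$ and $0\le F'\le1$. Because $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we have $\mathsf E\cos\omega W=\cos^{2\theta}(\omega/2)\le e^{-5/4}$. Hence $-\mathsf EF(W)\ge(1-e^{-5/4})/(2\omega)$. By (4), the fraction of the gap removed is at least $\sqrt{\pi/5}\,(1-e^{-5/4})>0.56$. □

For a general network and an integer $K\ge3$, put $M=\sqrt\theta\,\ln K$. Let $\mathcal T_K$ be the span of $r_1,\dots,r_m$ and

$$\cos(2\pi k\cdot r/M),\qquad\sin(2\pi k\cdot r/M),\qquad k\in\{-K,\dots,K\}^m.$$

Its dimension is at most $m+(2K+1)^m$.

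**Theorem 2.** *For every base instance there is a constant $C$ such that, for all $K\ge3$ and $\theta\ge1$,*

$$0\le Z(\mathcal T_K)-v_1(c)\le C\Big(\frac{\ln K}K\sqrt\theta+\theta^{1/3}\Big).$$

The proof occupies §§4.2 and 4.3. By (3), we may assume that $K$ and $\theta$ exceed constants depending on the base instance.

### 4.2. An Auxiliary Control Problem

Every solvable linear program has a strictly complementary optimal primal-dual pair (Goldman and Tucker 1956). Take such a pair for the base LP, with allocation $y$ and resource prices $V\ge0$. Put $\rho_j=f_j-V\cdot A^j$, and split the classes into $J_+$, $J_0$, and $J_-$ according to the sign of $\rho_j$. Then

$$y_j=D_j\ \ (j\in J_+),\qquad0<y_j<D_j\ \ (j\in J_0),\qquad y_j=0\ \ (j\in J_-).$$

The set $I=\{i:V_i>0\}$ is exactly the set of resources with $(Ay)_i=b_i$, and

$$z_{\rm LP}=V\cdot c+\theta\sum_jD_j\rho_j^+.$$

A subscript $I$ denotes restriction to the coordinates in $I$, and $\|\cdot\|$ is the Euclidean norm. If $I$ is empty, $\mathbb R^I$ is a single point.

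Let $\tau_j$ be the last period with $p_{t,j}>0$, and define

$$L_t=\operatorname{span}\{A_I^j:j\in J_0,\ \tau_j\ge t\},\qquad\bar a_t=\sum_{j\in J_+}p_{t,j}A_I^j.$$

The subspaces $L_t$ decrease to $L_{\tau+1}=\{0\}$. They contain the directions in which inventory can still be adjusted through classes of zero reduced profit.

The auxiliary problem has a state $x\in\mathbb R^I$. In period $t$, the controller first adds any vector of $L_t$ to the state at no cost, and then chooses any $u\in\{0,1\}^n$. If class $j$ arrives, she pays $\kappa_t(u)=\rho_j^+-\rho_ju_j\ge0$ and the state moves by $\xi_t(u)=\bar a_t-u_jA_I^j$. If nobody arrives, $\kappa_t(u)=0$ and $\xi_t(u)=\bar a_t$. With $\Gamma=\max_jf_j+\max_iV_i$, the value functions are

$$w_{\tau+1}(x)=\sum_{i\in I}(V_ix_i+\Gamma x_i^-),\qquad w_t(x)=\min_{z\in L_t}\mathcal B_tw_{t+1}(x+z),$$

where

$$\mathcal B_tw(x)=\min_u\mathsf E\big[\kappa_t(u)+w(x+\xi_t(u))\big].$$

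**Lemma 3.** *The minima are attained. Each $w_t$ is $C$-Lipschitz and invariant under translation by $L_t$. There is a $\delta>0$, depending only on the base instance, such that $w_t(x)\ge\delta\operatorname{dist}(x,L_t)$. Finally, $w_1(0)\le C\sqrt\theta$.*

PROOF. Choose $\delta$ so that $w_{\tau+1}(x)\ge\delta\|x\|$ for all $x$ and $\delta\|A_I^j\|\le|\rho_j|$ for $j\notin J_0$. We use backward induction.

The function $z\mapsto\mathcal B_tw_{t+1}(x+z)$ is continuous, is invariant under $L_{t+1}$, and tends to infinity with $\operatorname{dist}(z,L_{t+1})$. Its minimum over $L_t$ is therefore attained. The recursion preserves Lipschitz constants and makes $w_t$ invariant under $L_t$.

Next,

$$\mathsf E\xi_t(u)=\sum_{J_+}p_{t,j}(1-u_j)A_I^j-\sum_{J_-}p_{t,j}u_jA_I^j-\sum_{J_0}p_{t,j}u_jA_I^j.$$

The last sum lies in $L_t$, so $\delta\operatorname{dist}(\mathsf E\xi_t(u),L_t)\le\mathsf E\kappa_t(u)$. By Jensen's inequality and $L_{t+1}\subseteq L_t$,

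$$\mathsf E\big[\kappa_t(u)+w_{t+1}(x+\xi_t(u))\big]\ge\mathsf E\kappa_t(u)+\delta\operatorname{dist}(x+\mathsf E\xi_t(u),L_t)\ge\delta\operatorname{dist}(x,L_t).$$

This completes the induction.

For the last claim, make no free moves and accept exactly the classes in $J_+$. There is then no running cost, and the steps are independent, bounded, and of mean zero. □

The next result shows that the free moves can be imitated by real sales at small expense.

**Lemma 4.** $v_1(c)\ge z_{\rm LP}-w_1(0)-C\theta^{1/3}$.

PROOF. *Step 1. Sales targets.* Run an optimal auxiliary policy from $0$. Let $X_j$ be the number of class $j$ arrivals and $x$ the final state. For $j\notin J_0$, let $Y_j$ be the number of class $j$ requests accepted. The total cost is

$$\Phi=\sum_{J_+}\rho_j(X_j-Y_j)+\sum_{J_-}|\rho_j|Y_j+w_{\tau+1}(x).$$

The cost paid so far plus the current value of $w_t$ is a martingale. Its increments are bounded by $C$, because the $w_t$ are Lipschitz. Hence $\mathsf E\Phi=w_1(0)$ and $\mathsf E\Phi^2\le C\theta$.

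Scan $J_0$ in decreasing order of $\tau_j$, keeping $j$ if $A_I^j$ is linearly independent of the columns already kept. This gives a set $J'$ such that $\{A_I^j:j\in J',\ \tau_j\ge t\}$ is a basis of $L_t$ for every $t$. Write the total displacement due to free moves and to accepted requests in $J_0$ as $-\sum_{J'}\eta_jA_I^j$, and set $\eta_j=0$ on $J_0\setminus J'$. The contribution of period $t$ lies in $L_t$. Therefore $\eta_j$ is determined by the arrivals through period $\tau_j$.

Put $Y_j=\theta y_j+\eta_j$ for $j\in J_0$. Then $x=(c-AY)_I$ and $f\cdot Y=\rho\cdot Y+V\cdot c-V_I\cdot x$, so that

$$\mathsf E\Big[f\cdot Y-\Gamma\sum_{i\in I}x_i^-\Big]=\mathsf E\Big[V\cdot c+\sum_{J_+}\rho_jX_j-\Phi\Big]=z_{\rm LP}-w_1(0).\tag{9}$$

We also have $\|Y-\theta y\|\le C(\Phi+\|X-\theta D\|)$. For $j\notin J_0$ this follows from the formula for $\Phi$, all of whose terms are nonnegative. For $j\in J'$ it then follows from $\|x\|\le\Phi/\delta$ and linear independence. Thus

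$$\mathsf E\|Y-\theta y\|^2\le C\theta.\tag{10}$$

A resource $i\notin I$ has slack at least $\theta/C$ under $\theta y$. By (10) and the inequality $(z-a)^+\le z^2/a$ for $a>0$,

$$\mathsf E\big((AY)_i-c_i\big)^+\le C\qquad\forall\,i\notin I.\tag{11}$$

*Step 2. Implementation.* Let $\Delta=\lceil\theta^{2/3}\rceil$, and call the last $\Delta$ periods of each phase a *window*. Run the auxiliary policy on a simulated arrival stream. This stream agrees with the real one outside the windows, and inside them it is an independent copy drawn in advance. It has the same law as the real stream, so (9)–(11) hold. At the start of a window, the seller knows everything that the auxiliary policy will do through the end of that phase.

We define a rule that ignores capacity, with sales $\tilde Y$. For $j\notin J_0$, it copies the auxiliary decisions outside the windows. Within a window, it accepts real class $j$ requests until it matches the number that the auxiliary policy accepts there. The shortfall is at most the absolute difference between the simulated and real arrival counts in the window. Hence $\mathsf E|\tilde Y_j-Y_j|\le C\sqrt\Delta$.

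For $j\in J_0$, put $p=p_{\tau_j,j}>0$ and consider the window ending at $\tau_j$. Before this window, the rule accepts class $j$ until $\lfloor\theta y_j-p\Delta/2\rfloor$ units are sold. Within it, $Y_j$ is known, and the rule accepts while sales are below $Y_j$.

Let $\mathcal E$ be the event that at least $\theta y_j$ real class $j$ requests arrive before this window and at least $3p\Delta/4$ arrive within it. Because $y_j<D_j$, Hoeffding's inequality gives $\mathsf P(\mathcal E^c)\le Ce^{-\Delta/C}$. By construction,

$$|\tilde Y_j-Y_j|\le1+(|\eta_j|-p\Delta/4)^++C\theta\,\mathbf 1_{\mathcal E^c}.$$

By (10), the right-hand side has expectation at most $C\theta/\Delta$.

Altogether, $\mathsf E\|\tilde Y-Y\|\le C\theta^{1/3}$. Apply Lemma 1 to $\tilde Y$, and use (9), (11), and $\Gamma\ge\max_jf_j$. □

### 4.3. Periodization

We would like to replace $w_t$ by the minimum of its translates by $M\mathbb Z^I$. However, taking minima can destroy the inequality $w_t\le\mathcal B_tw_{t+1}$ where two translates cross. We therefore flatten $w_t$ above a threshold, low enough that distinct translates meet only where they are constant.

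**Lemma 5.** *There are $C$-Lipschitz functions $\tilde w_t$ on $\mathbb R^I$, of period $M$ in each coordinate, such that*

1. *$\tilde w_t\le\mathcal B_t\tilde w_{t+1}$ for all $t\le\tau$;*
2. *$\tilde w_{\tau+1}\le w_{\tau+1}$;*
3. *$\tilde w_1(x)\ge w_1(0)-C\sqrt\theta/K$ for all $x\in L_1$.*

PROOF. The $L_t$ range over a finite family of rational subspaces that does not depend on $\theta$. Hence there is a constant $\gamma>0$ such that $\operatorname{dist}(k,L_t)\ge\gamma$ for all $t$ and all $k\in\mathbb Z^I\setminus L_t$.

Let $C_0$ bound the distance between two possible values of any step $\xi_t(u)$. Let $C_1\ge1$ bound the change in any $w_t$ over a distance $C_0$. Put

$$\Lambda=\frac{\delta\gamma M}3,\qquad\beta=\frac\Lambda{2C_1^2\tau},\qquad\Lambda_t=\Lambda-(\tau+1-t)\frac{\beta C_1^2}2.$$

Then $\Lambda_1=3\Lambda/4$. Because $K$ is large, we have $C_0\le\gamma M/3$ and $w_1(0)\le\Lambda/2$.

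*Step 1. Flattening.* Define

$$\chi(z)=\begin{cases}e^{\beta z}/\beta&\text{if }z\le0,\\z+1/\beta&\text{if }z\ge0,\end{cases}\qquad\varphi_t(z)=z-\chi(z-\Lambda_t).$$

The function $\varphi_t$ is nondecreasing and 1-Lipschitz, satisfies $\varphi_t(z)\le z$, and is constant for $z\ge\Lambda$.

Let $X$ be a random variable with $|X-\mathsf EX|\le C_1$. Hoeffding's lemma gives $\mathsf Ee^{\beta(X-\mathsf EX)}\le e^{\beta^2C_1^2/2}$. Since $\chi(z)$ is a concave increasing function of $e^{\beta z}$, Jensen's inequality yields $\mathsf E\chi(X-\Lambda_{t+1})\le\chi(\mathsf EX-\Lambda_t)$. Equivalently,

$$\mathsf E\varphi_{t+1}(X)\ge\varphi_t(\mathsf EX).\tag{12}$$

*Step 2. Translates.* Define

$$\tilde w_t(x)=\inf_{k\in\mathbb Z^I}\varphi_t\big(w_t(x+Mk)\big).$$

This function is periodic and $C$-Lipschitz, and it has property 2.

We claim that on any set of diameter at most $C_0$, a single $k$ attains the infimum at every point. Suppose that $x$ and $x'$ belong to the set, with $w_t(x+Mk)<\Lambda$ and $w_t(x'+Mk')<\Lambda$. By Lemma 3,

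$$M\operatorname{dist}(k-k',L_t)<2\Lambda/\delta+C_0\le\gamma M.$$

Thus $k-k'\in L_t$, and the two translates of $w_t$ are the same function. So at most one distinct translate falls below $\Lambda$ anywhere on the set. If there is one, it attains the infimum throughout the set. If there is none, every translate does.

*Step 3. The inequalities.* Fix $t$, $x$, and $u$. Choose $k$ to attain the infimum defining $\tilde w_{t+1}$ at all possible points $x+\xi_t(u)$. Put $X=w_{t+1}(x+Mk+\xi_t(u))$ and $\bar\kappa=\mathsf E\kappa_t(u)\ge0$. By (12),

$$\bar\kappa+\mathsf E\tilde w_{t+1}(x+\xi_t(u))\ge\bar\kappa+\varphi_t(\mathsf EX)\ge\varphi_t(\bar\kappa+\mathsf EX)\ge\varphi_t\big(w_t(x+Mk)\big)\ge\tilde w_t(x).$$

This is property 1.

If $x\in L_1$, then $w_1(x)=w_1(0)\le\Lambda/2$, so $k=0$ attains the infimum. Hence

$$w_1(0)-\tilde w_1(x)\le\chi(-\Lambda/4)=\beta^{-1}e^{-\beta\Lambda/4}\le C\sqrt\theta\,e^{-(\ln K)^2/C}\le C\sqrt\theta/K.\qquad\square$$

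PROOF OF THEOREM 2. The Jackson kernel supplies a probability density on $[-M/2,M/2]$ that is a trigonometric polynomial of period $M$ and degree at most $K$, and whose first absolute moment is at most an absolute constant times $M/K$ (DeVore and Lorentz 1993, Chapter 7). Let $\zeta\in\mathbb R^I$ have independent coordinates with this density. Choose $C_2$ so that $|\mathsf E\tilde w_t(x+\zeta)-\tilde w_t(x)|\le C_2M/K$ for all $t$ and $x$, and put

$$g_t(x)=\mathsf E\tilde w_t(x+\zeta)-C_2M/K.$$

This is a trigonometric polynomial of degree at most $K$ in each coordinate. For fixed $u$, the inequality in property 1 of Lemma 5 is preserved by translation, averaging, and subtraction of a common constant. Therefore $g_t\le\mathcal B_tg_{t+1}$. Also $g_{\tau+1}\le w_{\tau+1}$.

Now put $x_t(r)=r_I-\sum_{t'\ge t}\bar a_{t'}$ and

$$\hat v_t(r)=V\cdot r+\sum_{t'\ge t}\sum_jp_{t',j}\rho_j^+-g_t(x_t(r)).$$

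Translation changes only the coefficients of a trigonometric polynomial, so $\hat v_t\in\mathcal T_K$. For $r\ge0$ we have $w_{\tau+1}(r_I)=V\cdot r$, and hence $\hat v_{\tau+1}(r)\ge0$. With $x=x_t(r)$, substitution gives

$$S_t(r,u)=\mathsf E\big[\kappa_t(u)+g_{t+1}(x+\xi_t(u))\big]-g_t(x)\ge0.$$

Thus $\hat v$ is feasible.

Finally, $x_1(c)=\theta\sum_{J_0}y_jA_I^j\in L_1$. Property 3 gives

$$Z(\mathcal T_K)\le\hat v_1(c)=z_{\rm LP}-g_1(x_1(c))\le z_{\rm LP}-w_1(0)+C\sqrt\theta\,\frac{\ln K}K,$$

and Lemma 4 completes the proof. □

### 4.4. Relationship with Separable Approximations

Let $\mathcal S$ be the space of all functions $\sum_i\psi_i(r_i)$, so that $Z(\mathcal S)$ is the separable piecewise-linear bound. The next example shows that $\mathcal T_K$, with $K$ fixed, can be stronger by order $\sqrt\theta$.

**Example 2.** Take two resources, with $b=(1,1)$ and $H=2$. There are three classes, with columns $(1,0)$, $(0,1)$, and $(1,1)$. Each has fare 1 and arrival probability $1/3$. Then $z_{\rm LP}=5\theta/3$. If $X_j$ counts class $j$ arrivals, revenue never exceeds $\theta+\min\{X_1,X_2\}$. Hence

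$$z_{\rm LP}-v_1(c)\ge\tfrac12\mathsf E|X_1-X_2|\ge\sqrt\theta/C.$$

Let $\hat v$ be feasible and separable, and consider (1) at states $(r,r)$ with $u_1=u_2$. By separability, these constraints say that $r\mapsto\hat v_t(r,r)$ is feasible for a single-leg instance with capacity $\theta$, fares 2 and 1, and arrival probabilities $1/3$.

That instance also has LP value $5\theta/3$. Its low fare belongs to $J_0$, so $L_\tau=\mathbb R$. Accepting only the high fare and moving the state to zero in period $\tau$ shows that $w_1(0)\le C$. By Lemma 4 and (2), $\hat v_1(c)\ge5\theta/3-C\theta^{1/3}$.

Thus $z_{\rm LP}-Z(\mathcal S)\le C\theta^{1/3}$, which is a vanishing fraction of the gap. By Theorem 2, a fixed $K$ removes 99% of the same gap for all large $\theta$.

## 5. Arbitrary Basis Functions

One might hope that a basis tailored to the instance would converge faster than $\mathcal T_K$. In this section, we rule this out for one resource, up to a logarithm.

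**Example 3.** Take one resource with $b=1$, and two classes with unit consumption and fares 2 and 1. Let $H=3$. In phases 1 and 2, each class arrives with probability $1/2$. In phase 3, the low fare arrives with probability one.

**Theorem 3.** *There are absolute constants $\gamma_0>0$ and $\theta_0$ such that the following holds in Example 3. If $\theta\ge\theta_0$ and $\mathcal F$ is any space of functions on $\mathcal R$ of dimension $N$, with $1\le N\le\theta^{1/5}$, then*

$$Z(\mathcal F)-v_1(c)\ge\gamma_0\sqrt\theta/N.$$

PROOF. Index the periods of the first two phases by $s=2\theta+1-t$. It is optimal to sell only the high fare in these phases and to sell all remaining units in phase 3. Hence $v_t(r)=r+\mathsf E\min\{r,B_s\}$.

Let $\hat v$ be feasible with $\hat v_t\in\mathcal F$. Its bid prices

$$\pi(s,r)=\hat v_{t+1}(r)-\hat v_{t+1}(r-1)$$

form a matrix of rank at most $N$. We show that a small gap forces this matrix to be close to a triangular pattern. Put

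$$q=2N+2,\qquad\Delta=\lfloor\sqrt\theta/(8q)\rfloor,\qquad s_0=8q\Delta\le\sqrt\theta.$$

*Step 1. A nearly optimal randomized policy.* Modify the optimal policy when $s\le s_0$ and $r\ge1$, as follows.

- If $r\le s/2-\Delta$, then with probability $1/2$ close both fares. At such a pair, put $\pi^*(s,r)=2$.
- If $r\ge s/2+\Delta$, then with probability $1/2$ open both fares. At such a pair, put $\pi^*(s,r)=1$.

Measured with the exact value function, the slacks of these two deviations are $\frac12\mathsf P(B_{s-1}<r)$ and $\frac12\mathsf P(B_{s-1}\ge r)$. By Hoeffding's inequality, each is at most $e^{-2\Delta^2/s_0}=e^{-\Delta/(4q)}$. We have $\Delta/q\ge\theta^{1/10}/C$. So by (2), the modified policy loses at most $s_0e^{-\Delta/(4q)}\le1$ for large $\theta$.

*Step 2. State probabilities.* At $s=s_0$, the inventory is distributed as $(\theta-B_{2\theta-s_0})^+$. By the de Moivre–Laplace local limit theorem, each $r\in\{1,\dots,2s_0\}$ has probability at least $\gamma/\sqrt\theta$, for an absolute constant $\gamma>0$.

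In each period with $s\le s_0$, the probability $\alpha(r)$ of a sale is nondecreasing in $r$. If $P$ is the current distribution of the inventory, the next one is

$$P'(r)=P(r)(1-\alpha(r))+P(r+1)\alpha(r+1)\ge\min\{P(r),P(r+1)\}.$$

By induction, the bound $\gamma/\sqrt\theta$ holds at each $s\le s_0$ for $1\le r\le s_0+s$.

At a pair where the policy randomizes, the slacks of its two actions under $\hat v$ are nonnegative and differ by $\frac12|\pi-\pi^*|$. Their average is therefore at least $\frac14|\pi-\pi^*|$. Applying (2) to $\hat v$ gives

$$\hat v_1(c)-v_1(c)+1\ge\frac\gamma{4\sqrt\theta}\sum_{\substack{1\le s,r\le s_0\\|r-s/2|\ge\Delta}}|\pi(s,r)-\pi^*(s,r)|.\tag{13}$$

*Step 3. Rank.* For $a,a'\in\{1,\dots,\Delta\}$, consider the $q\times q$ submatrix with rows and columns

$$s_i=8\Delta i+4\Delta+2a,\qquad r_l=4\Delta l+a',\qquad0\le i,l<q.$$

These $\Delta^2$ submatrices are disjoint. We have $s_i/2-r_l>\Delta$ if $l\le i$, and $s_i/2-r_l<-\Delta$ if $l>i$. So all their entries occur in (13), and on each submatrix $\pi^*-1$ is the lower triangular matrix $U$ of ones.

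The corresponding submatrix $\Pi$ of $\pi-1$ has rank at most $N+1=q/2$. The matrix $E=U^{-1}(U-\Pi)$ acts as the identity on $\ker\Pi$. If $O$ is the orthogonal projection onto $\ker\Pi$, whose entries are at most one in absolute value, then

$$q/2\le\operatorname{tr}O=\operatorname{tr}(EO)\le\sum_{i,l}|E_{il}|.$$

Multiplication by $U^{-1}$ takes differences of consecutive rows, so $\sum_{i,l}|U_{il}-\Pi_{il}|\ge q/4$.

The sum in (13) is thus at least $\Delta^2q/4\ge\theta/(1024q)$. The result follows because $q\le4N$ and $\sqrt\theta/N\ge\theta^{3/10}$. □

Taking $K=\lfloor N/2\rfloor-1$ in Theorem 2 gives the following.

**Corollary 1.** *In Example 3, let $\theta\ge\theta_0$ and $8\le N\le\theta^{1/6}$. Then*

$$\frac{\gamma_0\sqrt\theta}N\le\inf_{\dim\mathcal F\le N}Z(\mathcal F)-v_1(c)\le\frac{C\sqrt\theta\,\ln N}N,$$

*and a sinusoidal basis achieves the upper bound.*

We do not know the best dependence on $N$ when there are several resources.

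## Appendix

We use two classical inequalities. Markov's inequality states that a polynomial of degree $k$ bounded by one on $[-1,1]$ has derivative bounded by $k^2$ there. Bernstein's inequality states that an entire function of exponential type at most $k$ bounded by one on $\mathbb R$ has derivative bounded by $k$ there (Boas 1954, Chapter 11).

PROOF OF LEMMA 2. Put $k=d+1$. We first prove a statement in one variable. Suppose that $G$ has degree at most $k$, that $\beta\ge k^{-2}$, and that $|G(x)|\le\beta+x$ on $[0,1]$. We claim that

$$|G'(x)|\le49k^2(\beta+x)\qquad\forall\,x\in[0,1].\tag{A1}$$

For $x\ge1/2$, Markov's inequality gives $|G'(x)|\le2k^2(\beta+1)\le4k^2(\beta+x)$.

For $x\le1/2$, put $T(\phi)=G(\sin^2\phi)$. Fix a real $\phi_0$ and define

$$\Psi(\phi)=T(\phi)\left(\frac{\sin k(\phi-\phi_0)}{k(\phi-\phi_0)}\right)^2.$$

This is an entire function of exponential type at most $4k$. Because $\sin^2\phi\le2\sin^2\phi_0+2(\phi-\phi_0)^2$, on $\mathbb R$ we have

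$$|\Psi|\le\beta+2\sin^2\phi_0+2k^{-2}\le3(\beta+\sin^2\phi_0).$$

Two applications of Bernstein's inequality give $|\Psi''(\phi_0)|\le48k^2(\beta+\sin^2\phi_0)$. Since $\Psi''(\phi_0)=T''(\phi_0)-\frac23k^2T(\phi_0)$, it follows that

$$|T''(\phi_0)|\le49k^2(\beta+\sin^2\phi_0).$$

Now $T'(0)=0$, so for $0<\phi\le\pi/4$ we obtain $|T'(\phi)|\le49k^2\phi\,(\beta+\sin^2\phi)$. Also $T'(\phi)=G'(\sin^2\phi)\sin2\phi$ and $\sin2\phi\ge\phi$. This proves (A1), with $x=0$ following by continuity.

For the lemma, normalize so that $\|Q\|_a=1$, and put $G=s_aQ$. Then $G$ has degree at most $k$ and $|G|\le\ell$ on the cube. Applying (A1) in the variable $s_{a'}$ gives $|\partial_{a'}G|\le49k^2\ell$. If $a'\ne a$, then $s_a\partial_{a'}Q=\partial_{a'}G$ and we are done.

If $a'=a$, then $s_a\partial_aQ=\partial_aG-Q$. The value $Q(s)$ is the average of $\partial_aG$ over the segment obtained by lowering $s_a$ to zero, and $\ell\le\ell(s)$ on this segment. Hence $|Q|\le49k^2\ell$, and so $s_a|\partial_aQ|\le98k^2\ell$. □

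## References

Adelman, D. 2007. Dynamic bid prices in revenue management. *Oper. Res.* **55** 647–661.

Adelman, D., C. Barz, A. V. Olivares-Nadal. 2025. Dynamic basis function generation for network revenue management. arXiv:2502.16830.

Boas, R. P. 1954. *Entire Functions*. Academic Press, New York.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* **66** 2993–3009.

de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Oper. Res.* **51** 850–865.

DeVore, R. A., G. G. Lorentz. 1993. *Constructive Approximation*. Springer, Berlin.

Goldman, A. J., A. W. Tucker. 1956. Theory of linear programming. H. W. Kuhn, A. W. Tucker, eds. *Linear Inequalities and Related Systems*. Princeton University Press, Princeton, NJ, 53–97.

Harrison, J. M., J. A. Van Mieghem. 1997. Dynamic control of Brownian networks: State space collapse and equivalent workload formulations. *Ann. Appl. Probab.* **7** 747–771.

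Konidaris, G., S. Osentoski, P. Thomas. 2011. Value function approximation in reinforcement learning using the Fourier basis. *Proc. 25th AAAI Conf. Artificial Intelligence*, 380–385.

Kunnumkal, S., K. Talluri. 2016a. A note on relaxations of the choice network revenue management dynamic program. *Oper. Res.* **64** 158–166.

Kunnumkal, S., K. Talluri. 2016b. On a piecewise-linear approximation for network revenue management. *Math. Oper. Res.* **41** 72–91.

Laumer, S., C. Barz. 2023. Reductions of non-separable approximate linear programs for network revenue management. *Eur. J. Oper. Res.* **309** 252–270.

Nisan, N., M. Szegedy. 1994. On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

Pakiman, P., S. Nadarajah, N. Soheili, Q. Lin. 2020. Self-guided approximate linear programs. arXiv:2001.02798.

Pudlák, P., Z. Vavřín. 1991. Computation of rigidity of order $n^2/r$ for one simple matrix. *Comment. Math. Univ. Carolin.* **32** 213–218.

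Schweitzer, P. J., A. Seidmann. 1985. Generalized polynomial approximations in Markovian decision processes. *J. Math. Anal. Appl.* **110** 568–582.

Talluri, K. T., G. J. van Ryzin. 1998. An analysis of bid-price controls for network revenue management. *Management Sci.* **44** 1577–1593.

Topaloglu, H. 2009. Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management. *Oper. Res.* **57** 637–649.
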